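\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tend}{t_{\mathrm{end}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Two-Class Representations of Concepts from Weak Hebbian Plasticity:\\
Convergence Time and Class Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze how the assembly calculus learns an $m$-neuron representation of a concept from the representations of its $k$ children, in a randomly connected layer of $nm$ neurons with lateral edges. Lynch conjectured that the result has two Classes of neurons, one with many forward edges and one that relies on lateral edges from the first. We treat the whole range of normalized plasticity in which the first winners fail to keep their places.

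With high probability, the layer abandons its first winners and wanders for polynomially many steps. The first winners then come back, following an explicit curve, until they fill a fraction $\alpha^*$ of the representation. At that point neurons recruited through lateral edges take all the remaining places. The last new neuron fires at time $n^{\tau^*+o(1)}$. We determine $\alpha^*$ and $\tau^*$ exactly, and show that always $0<\alpha^*<1/2$. As a consequence, we find the sharp exponent of the time after which Lynch's Class Assumption holds with an essentially optimal connectivity coefficient.
\end{abstract}

\section{Introduction}

We would like to know which neurons a brain-like network selects to represent a new concept, and how long the selection takes.

Lynch and Mallmann-Trenn~\cite{LM} studied the learning of concept hierarchies with one neuron per concept. Lynch~\cite{L} obtained fault-tolerant recognition by using $m$ neurons per concept. For networks with lateral edges she introduced the \emph{Class Assumption}: each representing neuron either has many edges from every child concept (Class~1), or makes up for its missing forward edges by lateral edges from Class~1 (Class~2). She conjectured~\cite[Conjecture 9.1]{L} that the learning algorithm of the assembly calculus produces this structure. In that algorithm, an $m$-Winner-Take-All is applied repeatedly while Hebbian plasticity strengthens the edges into the winners. The obstacle she identified is that the set of winners keeps changing.

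The algorithm is the basic operation of the assembly calculus, called \emph{Project} when there is one child. Its convergence was studied by Legenstein, Maass, Papadimitriou and Vempala~\cite{LMPV}, and then in~\cite{PV,PVMCM,DPV}. The usual measures are the time until no new neuron fires and the total number of neurons that ever fire. For example, Theorem~1 of~\cite{DPV} bounds these by $O(\log m)$ and $O(m)$ when the plasticity exceeds a threshold. This is essentially the threshold at which most of the first winners win again. Papadimitriou and Vempala~\cite{PV} also discuss upper bounds for smaller plasticity. To our knowledge, neither the true convergence time nor the composition of the resulting assembly was known below the threshold.

In this paper we determine both, to leading order, for every $k$ and every fixed fraction of the threshold plasticity. The execution has three parts.
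\begin{enumerate}
\item For $n^{D^2+o(1)}$ steps, where $D$ measures the distance to the threshold, almost all winners are replaced at every step.
\item The winners of step~1 then return and stay. At time $n^\tau$ they hold a fraction $1-D^2/\tau$ of the places.
\item When this fraction reaches a critical value $\alpha^*$, other neurons take the remaining places, and the rest of the first winners are shut out forever.
\end{enumerate}
Thus Lynch's two Classes do arise, with a gap between their forward connectivities, and Class~2 is the larger one.

The proofs must follow polynomially many steps on one fixed random graph, in which edges are reused. It is well known that the outgoing edges of a first-time winner are still unexamined; see, for example,~\cite{RV}. To handle repeated winners we compare the execution with executions in which some neurons are forced to follow prescribed schedules. This is a variant of the leave-one-out, or cavity, idea~\cite{MPV}. Lemma~\ref{lem:third} also uses a fractional moment of the kind familiar from the random energy model~\cite{Der}.

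\paragraph{Roadmap:}
Sections~\ref{sec:model} and~\ref{sec:problems} define the network and the problems. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:tools} develops the probabilistic tools. Sections~\ref{sec:slow} and~\ref{sec:fast} analyze the formation of Class~1 and Class~2, and Section~\ref{sec:proofs} combines them. Section~\ref{sec:concl} discusses limitations and open problems.

\section{Network Model}
\label{sec:model}

We consider one stage of bottom-up learning: a single concept whose children have already been learned.

\subsection{Preliminaries}

Our parameters are:
\begin{itemize}
\item $k\ge1$, the number of children, a constant.
\item $m$, the number of neurons per concept, and $nm$, the number of available neurons in the layer.
\item $p$, the edge probability (called $p'$ in~\cite{L}), bounded away from $1$.
\item $\sigma=\sqrt{2p(1-p)m\ln n}$, our unit of potential.
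\item $\beta=b\sigma/(pm)$, the plasticity. The constant $b>0$ is the \emph{normalized plasticity}.
\end{itemize}
We let $n\to\infty$ and assume
\[
m\le n^{O(1)},\qquad pm/\ln n\to\infty,\qquad pm=n^{o(1)}.
\]
This allows both constant $p$ with polylogarithmic $m$, and sparse graphs with polynomial $m$. Note that $\beta\to0$ and $1/\beta=n^{o(1)}$.

\emph{With high probability} (w.h.p.) means with probability tending to $1$. A statement containing $o(1)$ holds w.h.p.\ if it does so with every fixed error bound, or equivalently, with some deterministic error bound tending to $0$. The letter $c$ denotes positive constants that may change from line to line. The constants $C$ and those in $O(\cdot)$ never depend on the small parameters $\eps,\xi,\eta$ used below. We write $x_+=\max(x,0)$.

\subsection{Network structure}

The children are represented by disjoint sets $S_1,\dots,S_k$ of $m$ neurons each, with union $S$. The next layer is a set $V$ of $nm$ neurons. Each pair in $(S\cup V)\times V$ is an edge independently with probability $p$; for convenience we allow loops. Edges from $S$ are \emph{forward} and edges from $V$ are \emph{lateral}. All edges start with weight $1$.

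The \emph{column} of $v\in V$ is the list of its incoming edges. If $\deg(U,v)$ counts the edges from $U$ to $v$, we define
\[
X_v(U)=\frac{\deg(U,v)-p|U|}{\sigma}.
\]
For $|U|=um$, the probability that $X_v(U)\ge y$ is $n^{-y^2/u+o(1)}$. The precise tail bounds are in Appendix~\ref{app}.

\subsection{Network operation}

Let $A_0=\emptyset$. At each step $t\ge1$:
\begin{enumerate}
\item The potential $pot_v(t)$ of $v\in V$ is the total weight of the edges from $S\cup A_{t-1}$ to $v$.
\item The $m$ neurons of highest potential \emph{fire}, with ties broken by a fixed order. They form the \emph{cap} $A_t$.
\item The weight of every edge from $S\cup A_{t-1}$ to $A_t$ is multiplied by $1+\beta$.
\end{enumerate}
This is the algorithm of~\cite[Section 9.1]{L} with the standard plasticity rule of the assembly calculus. The description in~\cite{L} also renormalizes weights at each step. We follow~\cite{DPV}, where renormalization happens only after an assembly has formed.

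For $t\ge2$ we use the normalized potential $P_v(t)=(pot_v(t)-(k+1)pm)/\sigma$. Weights never decrease, so $P_v(t)\ge X_v(S\cup A_{t-1})$.

Let $f_v(t)$ be the number of firings of $v$ through step $t$. Let $F_t$ be the set of \emph{newcomers} at step $t$, the neurons that fire then for the first time. A member of $A_1$ \emph{returns} when it fires for the second time, and $G_t$ is the set of those that have returned by step $t$. Neurons in $V\setminus A_1$ are \emph{outsiders}.

\section{Problem Definitions}
\label{sec:problems}

We measure convergence as in~\cite{DPV}.

\begin{definition}[\textbf{Convergence}]
The \emph{convergence time} is the last step $t$ with $F_t\ne\emptyset$. The \emph{total support} is $|\bigcup_t A_t|$.
\end{definition}

Lynch's algorithm stops after a chosen number $t$ of steps and uses $A_t$ to represent the concept. Her representations have weights in $\{0,1\}$. Accordingly, on stopping we give weight $1$ to the existing edges from $S\cup A_t$ to $A_t$, and weight $0$ to all others. The condition of~\cite[Section 7.2]{L} then reads as follows.

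\begin{definition}[\textbf{Class Assumption}]
Fix $a\in[0,1]$. A neuron of $A_t$ is in \emph{Class~1} if it has at least $am$ edges from each $S_i$. The cap $A_t$ \emph{satisfies the Class Assumption} if there are $a_1\in[0,a]$ and $a_2\in[0,1]$, with $a_2\ge(a-a_1)k$, such that every other neuron of $A_t$ has at least $a_1m$ edges from each $S_i$ and at least $a_2m$ edges from Class~1. These other neurons form \emph{Class~2}.
\end{definition}

This is the hypothesis of Lynch's fault-tolerant recognition theorem~\cite[Theorem 7.1]{L}. Its content depends on $a$. If $a/p$ is a constant less than $1$, then w.h.p.\ every neuron qualifies for Class~1. If $am=pm+(1/\sqrt k+\eta)\sigma$ with $\eta>0$, then only $o(m)$ neurons in the whole layer qualify. We take $a$ just below this second limit.

\section{Learning with Weak Plasticity}
\label{sec:main}

\subsection{Parameters}

Define
\[
\theta=\sqrt{k+1},\qquad \Delta=\theta-\sqrt k,\qquad b_c=\Delta/k,\qquad D=\Delta-bk .
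\]
We will see that the first winners have normalized potential about $\sqrt k+bk$ at step~2, while the best outsiders have about $\theta$. So $b_c$ is the threshold mentioned in the Introduction. \emph{From now on we assume $0<b<b_c$}, that is, $0<D<\Delta$.

For $\alpha\in[0,1)$, which will be the fraction of the cap that fires permanently, define
\[
s=k+\alpha,\qquad w=1-\alpha,\qquad g=bs,\qquad \kappa=\sqrt s/\theta,\qquad d=d(\alpha)=w/\theta-g .
\]
Note that $s+w=\theta^2$ and $1/\sqrt2\le\kappa<1$. For $\rho>0$ let
\begin{equation}\label{eq:Phi}
\Phi(\alpha,\rho)=\max\Big\{y+\kappa\sqrt{2\rho^2-y^2}\ :\ \rho\le y\le\min(\sqrt2\rho,\ \rho+g)\Big\}.
\end{equation}
The maximum is attained at $y=\min\big(\rho+g,\ \rho\sqrt{2/(1+\kappa^2)}\big)$. Finally, define $\alpha^*$, $\tau^*$ and $\alpha(\tau)$ by
\[
d(\alpha^*)=\Phi(\alpha^*,D),\qquad \tau^*=\frac{D^2}{1-\alpha^*},\qquad \alpha(\tau)=\Big(1-\frac{D^2}{\tau}\Big)_+ .
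\]

\begin{lemma}\label{lem:const}
\begin{enumerate}
\item The equation for $\alpha^*$ has a unique solution in $(0,1)$, and $d(\alpha)>\Phi(\alpha,D)$ for $\alpha<\alpha^*$.
\item $\alpha^*<1/2$, and $(D-bk)_+^2/(1-\alpha^*)<D^2<\tau^*<\Delta^2$.
\item For each $\tau>\tau^*$ there is $\alpha_0\in(0,\alpha^*)$ such that $d(\alpha)<\Phi(\alpha,\sqrt{w\tau})$ for all $\alpha\in[\alpha_0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $y=\rho+u$, the expression in~\eqref{eq:Phi} is $\rho+u+\kappa\sqrt{(\rho-u)^2-2u^2}$. Hence $\Phi$ is nondecreasing in $\alpha$, strictly increasing in $\rho$, and
\begin{equation}\label{eq:Phibounds}
(1+\kappa)\rho\le\Phi(\alpha,\rho)\le(1+\kappa)\rho+(1-\kappa)g .
\end{equation}
Let $\kappa_0=\sqrt k/\theta$. Since $1/\theta=(1+\kappa_0)\Delta$,
\begin{equation}\label{eq:d}
d(\alpha)=(1+\kappa_0)D+\kappa_0bk-\alpha(1/\theta+b).
\end{equation}
As $\kappa_0>1/2$, we get $d(0)>\Phi(0,D)$. The function $d$ is strictly decreasing and is negative near $1$. This gives Part~1.

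By~\eqref{eq:Phibounds} and~\eqref{eq:d}, $\alpha^*(1/\theta+b)\le\kappa_0bk$, so $\alpha^*<\sqrt k\,bk$. Since $\Delta<1/(2\sqrt k)$, we have $2\alpha^*<bk/\Delta<1$. Therefore both $D/\Delta$ and $(D-bk)_+/D$ are less than $1-2\alpha^*$, and their squares are less than $1-\alpha^*$. This gives Part~2.

For Part~3, put $\rho=\sqrt{w\tau^*}$. As $\alpha$ grows, $d/\rho$ decreases. Also $\kappa$ and $g/\rho$ increase, so $\Phi(\alpha,\rho)/\rho$ does not decrease. Thus $d\le\Phi(\alpha,\sqrt{w\tau^*})$ for $\alpha\ge\alpha^*$. Replacing $\tau^*$ by $\tau$ makes this strict, and by continuity it then extends slightly below $\alpha^*$.
\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{thm:main}
Let $0<b<b_c$. Each of the following holds w.h.p.
\begin{enumerate}
\item The convergence time is $n^{\tau^*+o(1)}$, and the total support is $m\,n^{\tau^*+o(1)}$.
\item For fixed $\tau\in(0,\tau^*)$ and $t=\lfloor n^\tau\rfloor$, the cap $A_t$ contains $(\alpha(\tau)+o(1))m$ members of $A_1$ and $(1-\alpha(\tau)+o(1))m$ newcomers.
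\item In total, $(\alpha^*+o(1))m$ members of $A_1$ ever return. All but $o(m)$ of them fire at every step $t\ge n^{\tau^*}$.
\item Every $v\in A_1$ has $X_v(S)\ge\sqrt k-o(1)$. For a constant $c_1>0$, at most $mn^{-c_1}$ outsiders with $X_v(S)\ge\sqrt k-c_1$ ever fire.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:class}
Let $0<b<b_c$, fix $0<\eta<c_1/(2k)$, and let $am=pm+(1/\sqrt k-\eta)\sigma$.
\begin{enumerate}
\item If $\tau<D^2$, then w.h.p.\ no cap $A_t$ with $2\le t\le n^\tau$ satisfies the Class Assumption.
\item If $\tau>D^2$, then w.h.p.\ every cap $A_t$ with $t\ge n^\tau$ satisfies it.
\item W.h.p., for all $t\ge n^{\tau^*}$, the Classes of $A_t$ have sizes $(\alpha^*+o(1))m$ and $(1-\alpha^*+o(1))m$.
\end{enumerate}
\end{theorem}

For example, $k=1$ and $b=b_c/2$ give $\alpha^*\approx.145$ and $\tau^*\approx.050$. As $b\downarrow0$ we have $\alpha^*\to0$ and $\tau^*\to\Delta^2$, so the exponent stays bounded however small $b$ is. As $b\uparrow b_c$ we have $\tau^*\to0$, but~\eqref{eq:d} gives
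\[
\alpha^*\to\frac{k^{3/2}}{k^{3/2}+(k+1)^{3/2}},
\]
which is about $.261$ for $k=1$. So an arbitrarily small shortfall in plasticity costs the first winners more than half of their places.

Here is the intuition. Suppose that $\alpha m$ neurons fire permanently and the other $wm$ are replaced at each step. In $n^\tau$ steps, the best input that a given neuron gets from newcomers is about $\sqrt{w\tau}$. A first winner needs input $D$ to return, so returns continue until $\sqrt{w\tau}=D$. This is the curve $\alpha(\tau)$. A typical outsider that has fired once needs input $d(\alpha)$ to fire again. This is more than $D$, but such outsiders are numerous, and $d(\alpha)$ shrinks as $\alpha$ grows. The value $\alpha^*$ is where they overtake the first winners.

\section{Probabilistic Lemmas}
\label{sec:tools}

Let $H=(nm)^3$. Once a statement is known to hold w.h.p., we use it in deterministic implications. We never condition on it.

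\subsection{Forced executions}

The \emph{history} through step $t$ is $(A_1,\dots,A_t)$. A \emph{schedule} for a neuron is a set of steps at which it is to fire. Let $Q\subseteq V$ with $|Q|\le nm/2$, and give each member a schedule, with at most $m$ firings in any step. In the \emph{forced execution}, the members of $Q$ follow their schedules, and each cap is filled up with the neurons of highest potential in $V\setminus Q$.

\begin{lemma}\label{lem:force}
The forced history is independent of the columns of $Q$. If the members of $Q$ follow their schedules through step $t$ in the real execution, then the real and forced histories agree through step $t$.
\end{lemma}

\begin{proof}
The potential of a neuron is a function of its own column and the earlier history. Both claims follow by induction on the step.
\end{proof}

So we may treat the history as fixed and a column as random, at the price of a union bound over schedules. We call this \emph{forcing}.

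\begin{lemma}\label{lem:count}
Fix a step $t$, and sets $\Pi$ of schedules and $\mathcal H$ of histories through step $t-1$. For $\pi\in\Pi$ and $h\in\mathcal H$, let $E(\pi,h)$ be a set of columns of probability at most $q_\pi$. Call $v$ \emph{bad} if the real history $h$ is in $\mathcal H$, $v$ follows some $\pi\in\Pi$, and its column is in $E(\pi,h)$. If $\sum_\pi q_\pi\le n^{-1-c}$, then for each fixed $\eta\in(0,1)$, the probability that at least $\eta m$ neurons are bad is $n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Force $r=\lceil\eta m\rceil$ neurons at once. Their columns are independent of each other and of the forced history. So the probability is at most $\binom{nm}{r}(\sum_\pi q_\pi)^r\le(en^{-c}/\eta)^r$.
\end{proof}

\subsection{The potential needed to fire}

Call step $t\ge2$ \emph{open} if $|F_t|\ge cm$, where $c>0$ is any constant fixed in advance. Call $v$ \emph{typical} if $X_v(S_i)=1/\sqrt k+o(1)$ for every $i$. This has probability at most $n^{-1+o(1)}$.

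\begin{lemma}\label{lem:basic}
W.h.p.:
\begin{enumerate}
\item $|X_v(S_i)|\le C$ for all $v$ and $i$.
\item Members of $A_1$ have $X_v(S)\ge\sqrt k-o(1)$, and outsiders have $X_v(S)\le\sqrt k+o(1)$. All but $o(m)$ members of $A_1$ are typical.
\item For all $t\ge2$, every $v\in A_t$ has $P_v(t)\ge\theta-o(1)$.
\item At every open step $t\le H$, every $v\notin A_t$ has $P_v(t)\le\theta+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 is a union bound. Now fix $\eta>0$. The number of $v$ with $X_v(S)\ge\sqrt k-\eta$ is binomial with mean at least $mn^c$. The number with $X_v(S)\ge\sqrt k+\eta$ has mean at most $mn^{-c}$. The only solution of $\sum x_i\ge\sqrt k$, $\sum x_i^2\le1$ is $x_i\equiv1/\sqrt k$. So, covering $[-C,C]^k$ by small boxes, the expected number of $v$ in this range with $X_v(S)\ge\sqrt k-o(1)$ and some $|X_v(S_i)-1/\sqrt k|>\eta$ is at most $mn^{-c}$. This gives Part~2.

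For a fixed $m$-set $A$, the number of $v$ with $X_v(S\cup A)\ge\theta-\eta$ is binomial with mean at least $mn^c$. It is below $m$ with probability at most $\exp(-mn^c/8)$. There are at most $(en)^m$ sets $A$, which gives Part~3.

By Lemma~\ref{lem:count} with the empty schedule, at each step $2\le t\le H$ only $o(m)$ neurons that have never fired have $P_v(t)>\theta+\eta$. So at an open step some winner has potential at most $\theta+\eta$. This gives Part~4.
\end{proof}

\subsection{Mature neurons}

There are at most $H^f$ schedules with $f$ firings in $H$ steps. Forcing and~\eqref{eq:lower} show that w.h.p.\ $X_v(S\cup A_{t-1})\ge-C\sqrt{f+1}$ for all $v$ and $2\le t\le H$, where $f=f_v(t-1)$. Likewise~\eqref{eq:upper} gives the upper bound $C\sqrt{f+1}$ for $f$ up to any fixed constant. The forward edges of $v$ have weight $(1+\beta)^f$, and no edge into $v$ is heavier. Hence
\begin{equation}\label{eq:crude}
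bkf/2-C\sqrt{f+1}\ \le\ P_v(t)\ \le\ B(f):=2b(k+1)f+C\sqrt{f+1},
\end{equation}
with the upper bound valid for bounded $f$. Choose constants $3\le J_0<J$ such that the left side exceeds $B(1)$ for all $f\ge J_0$, and exceeds $B(J_0)+bk$ for all $f\ge J$.

A neuron is \emph{mature} once it has fired $J$ times. Let $K_t$ be the set of neurons that are mature after step $t$. Let $\tend$ be the first step after which at least $m$ neurons have fired $J_0$ times. Every step up to $\tend$ includes one of the first $J_0$ firings of some neuron, so $\tend\le J_0nm$.

\begin{lemma}\label{lem:mature}
W.h.p.:
\begin{enumerate}
\item For $2\le t\le\tend$, we have $K_{t-1}\subseteq K_t\subseteq A_t$ and $\min_{v\in A_t}P_v(t)\le B(J_0)$.
\item No neuron fires for the first or second time after $\tend$. If $F_t\neq\emptyset$, then $t<\tend$.
\item For fixed $c>0$, if $t+n^c<\tend$, then every member of $K_t$ fires at all steps from $t$ on.
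\end{enumerate}
\end{lemma}

\begin{proof}
Before a step $t\le\tend$, fewer than $m$ neurons have $J_0$ firings. By~\eqref{eq:crude}, all other neurons have potential at most $B(J_0)$, which every mature neuron exceeds. This gives Part~1.

Every neuron has a forward edge, so $(1+\beta)^f\le pot_v(t)\le(k+1)m(1+\beta)^f$ at all times. Thus there is $J_1=O(\beta^{-1}\ln m)=n^{o(1)}$ such that a lead of $J_1$ firings implies a strictly higher potential.

For $\tend<t\le H$, at least $m$ neurons beat every neuron with at most one firing, by~\eqref{eq:crude}. By step $(J_1+1)nm\le H$, at least $m$ neurons have $J_1+1$ firings, so this remains true forever. If $F_t\ne\emptyset$, then by~\eqref{eq:crude} all neurons with $f_v(t)\ge J_0$ lie in $A_t\setminus F_t$, so $t<\tend$. This gives Part~2.

For Part~3 let $t'=t+\lfloor n^c\rfloor$. By Part~1, after step $t'$ each $v\in K_t$ leads every neuron outside $K_{t'}$ by at least $J_1$ firings. Since $|K_{t'}|<m$, the neuron $v$ fires at the next step and keeps its lead. Now repeat.
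\end{proof}

Call a schedule \emph{simple} if it fires at every step after its $J$th firing. There are at most $(H+1)^J$ simple schedules through any step up to $H$. By Lemma~\ref{lem:mature}, all neurons follow simple schedules through $\tend$.

\begin{lemma}\label{lem:small}
Fix $u\in(0,1]$ and at most $H^3$ rules. Each rule computes a set $U\subseteq V$ from the forward edges and the history through a specified step $t$. W.h.p., for every rule with $t\le\tend$ and $|U|\le um$, all $v$ satisfy $|X_v(U)|\le C\sqrt u$. The constant $C$ does not depend on $u$.
\end{lemma}

\begin{proof}
Force $v$ to follow a simple schedule. Then $U$ is independent of the lateral edges into $v$, and the bound fails with probability at most $n^{-C^2+o(1)}$. The number of neurons, rules and schedules is $n^{O(1)}$.
\end{proof}

We use this lemma whenever we discard a small part of a cap at a cost $O(\sqrt u)$. We also apply it with $u=1$ to the intersections of two caps. For $j<J$ we have $(1+\beta)^j=1+j\beta+O(\beta^2)$, and $\beta^2pm/\sigma\to0$. So for $2\le t\le\tend$ and $v\notin K_{t-1}$,
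\begin{equation}\label{eq:pot}
P_v(t)=X_v(S\cup A_{t-1})+b\sum_{t'<t:\ v\in A_{t'}}\Big(k+\frac{|A_{t'-1}\cap A_{t-1}|}{m}\Big)+o(1).
\end{equation}

\subsection{Guaranteed firing}

Forcing also gives lower bounds on the number of neurons that fire.

\begin{lemma}\label{lem:promote}
Fix constants $w,\nu>0$ and $y,\gamma\ge0$ with $\gamma>y^2/w-\nu$, and steps $t_0<t_1\le H$. Let $Q$ be determined by the edges leaving $S\cup A_1\cup\dots\cup A_{t_0}$, with $n^\gamma\le|Q|\le nm/2$. Fix a rule that tries to choose, from the history through $t_1$, disjoint sets $U_1,\dots,U_{\lceil n^\nu\rceil}$, each consisting of between $wm$ and $m$ neurons of $V$ that had not fired by step $t_0$. Then the following holds with probability $1-n^{-\omega(1)}$.

Suppose all schedules are simple through $t_1$, the rule succeeds, and every $v\in Q$ with $\max_iX_v(U_i)\ge y$ fires in $(t_0,t_1]$. Then at least $r=|Q|n^{-\gamma}/2$ members of $Q$ fire in $(t_0,t_1]$.
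\end{lemma}

\begin{proof}
Reveal the edges leaving $S,A_1,\dots,A_{t_0}$ in turn. This determines $Q$ and the history through $t_0$, and leaves all other edges independent. If fewer than $r$ members of $Q$ fire in $(t_0,t_1]$, there are $\exp(O(r\ln n))$ possibilities for the schedules of $Q$.

Force one of them. The sets $U_i$ are then independent of the unrevealed edges into $Q$. So the members of $Q$ achieve $\max_iX_v(U_i)\ge y$ independently, each with probability $q\ge1-\exp(-n^{\nu-y^2/w-o(1)})$. If $\gamma>0$, then $q\ge n^{c-\gamma}$, and fewer than $r$ succeed with probability at most $\exp(-rn^c/4)$. If $\gamma=0$, then $1-q\le\exp(-n^c)$, and fewer than $r$ succeed with probability at most $4^r\exp(-rn^c)$. Since $r\ge1/2$, a union bound over the schedules completes the proof.
\end{proof}

\subsection{Guaranteed non-firing}

\begin{lemma}\label{lem:return}
\begin{enumerate}
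\item Fix $\alpha\in(0,1)$ and $\tau$ with $(1-\alpha)\tau<D^2$. W.h.p., only $o(m)$ neurons in total return at steps $t\le\min(n^\tau,\tend)$ that have $|K_{t-1}|\ge\alpha m$.
\item Fix $0<\nu<D^2$. W.h.p., every interval of $n^\nu$ steps contains only $o(m)$ returns.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to count typical neurons. By~\eqref{eq:pot} and Lemma~\ref{lem:basic}, a typical $v$ that returns at step $t$ has $X_v(A_{t-1})\ge D-o(1)$. Force $v$ to fire only at step~1. The forced and real histories agree until $v$ returns.

For Part~1, let $K$ consist of the first $\lceil\alpha m\rceil$ neurons to mature in the forced execution. A return of the stated kind requires either $X_v(K)\ge\eta$, or $X_v(A_{t-1}\setminus K)\ge D-2\eta$ at a step $t\le n^\tau$ with $K\subseteq A_{t-1}$. For small $\eta$ this has probability at most
\[
n^{-\eta^2+o(1)}+n^{\tau-(D-2\eta)^2/(1-\alpha)+o(1)}\le n^{-c}.
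\]
It is independent of $v$ being typical. So the expected count is at most $mn^{-c+o(1)}$.

For Part~2, Lemma~\ref{lem:count} shows that each single step has $o(m)$ returns. Fix $\eta>0$, and let $t^{(i)}$ be the first step with $|G_t|\ge i\eta m$, for $i\le1/\eta$. By the same forcing, the expected number of returns of the above kind in $(t^{(i)},t^{(i)}+n^\nu]$ is at most $mn^{\nu-D^2+o(1)}$. An interval of $n^\nu$ steps has at most $\eta m$ returns before it meets some $t^{(i)}$, and $o(m)$ from then on.
\end{proof}

\section{Formation of Class 1}
\label{sec:slow}

In this section we show that each cap consists almost entirely of mature neurons and newcomers, until slightly more than $\alpha^*m$ neurons are mature. We fix a small constant $\eps>0$, with $\alpha^*+3\eps<1/2$, and then a much smaller constant $\xi>0$.

\begin{definition}[\textbf{Regular}]
A history is \emph{regular through $t$} if for all $2\le t'\le t$ we have $K_{t'-1}\subseteq A_{t'}$ and
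\[
|A_{t'}\setminus(F_{t'}\cup K_{t'-1})|\le\xi m,\qquad |K_{t'}|\le(\alpha^*+2\eps)m,\qquad |K_{t'}\setminus A_1|\le3\eps m .
\]
\end{definition}

In that case $|F_{t'}|\ge(1-\alpha^*-3\eps)m>m/2$ for all $t'\le t$. So steps $2,\dots,t$ are open, $t<\tend$, and the caps of two different steps share at most $(\alpha^*+3\eps)m$ neurons.

\begin{theorem}\label{thm:slow}
For sufficiently small $\eps$ and $\xi$, w.h.p.:
\begin{enumerate}
\item The history is regular through $t^\circ$, the smaller of $\lfloor n^{\tau^*+\eps}\rfloor$ and the first step with $|K_t|\ge(\alpha^*+\eps)m$. Moreover, for $t\le t^\circ$, the sets $A_t\setminus(F_t\cup K_{t-1})$ and $G_t\setminus K_{t-1}$ have size $o(m)$.
\item For fixed $\tau\in(0,\tau^*)$ and $t=\lfloor n^\tau\rfloor$, the sets $K_t$, $K_t\cap A_1$ and $G_t$ all have size $(\alpha(\tau)+o(1))m$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas, which bound the different kinds of repeated winners.

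\subsection{Returning neurons}

Let $\Gamma_i$ be the set of the first $\lfloor i\xi m\rfloor$ members of $A_1$ to mature, for those $0\le i\le1/\xi$ for which it exists. Call $v\in A_1$ \emph{steady} if it is typical and $X_v(\Gamma_i)\ge-o(1)$ for all $i$.

W.h.p.\ all but $o(m)$ members of $A_1$ are steady. Indeed, $A_1$ is independent of the lateral edges. So the probability that, for some $\Gamma\subseteq A_1$, at least $\eta m$ members of $A_1$ have $X_v(\Gamma)<-\eta$ is at most $4^mn^{-c\eta m}$.

Suppose the history is regular through $t\ge2$, and $A_t\setminus F_t$ consists of some $\Gamma_i$ and at most $um$ other neurons. Regularity always allows $u=O(\eps)$. By~\eqref{eq:pot} and Lemma~\ref{lem:small}, every steady $v\notin K_t$ has
\begin{equation}\label{eq:steady}
P_v(t+1)\ge\sqrt k+bk\,f_v(t)+X_v(F_t)-O(\sqrt u).
\end{equation}

\begin{lemma}\label{lem:stay}
W.h.p., for every $t$ such that the history is regular through $t-1$, we have $|G_t\setminus K_{t-1}|=o(m)$.
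\end{lemma}

\begin{proof}
Let $v$ be steady and have returned by step $t'\le t-2$. Put $y=(D-bk)_++C\sqrt\eps$, with $C$ large. If $X_v(F_{t'})\ge y$, then $v$ fires at step $t'+1$: either it is mature, or~\eqref{eq:steady} and Lemma~\ref{lem:basic}(4) apply.

Let $w=1-\alpha^*-3\eps$. By Lemma~\ref{lem:const}(2), for small $\eps$ there is $\nu$ with $y^2/w<\nu<D^2$. Apply Lemma~\ref{lem:promote} with $\gamma=0$ to every singleton $Q$ and every interval of $\lceil n^\nu\rceil+1$ steps, using the newcomer sets as the $U_i$. It shows that a steady neuron fires in every such interval between its return and step $t-1$. So it matures within $O(n^\nu)$ steps. By Lemma~\ref{lem:return}(2), only $o(m)$ neurons have returned more recently than that.
\end{proof}

\subsection{Outsiders before the critical time}

We need one identity. Given $\alpha$ and $0\le\Lambda\le\theta/s$, put $\lambda_1=(\theta-s\Lambda)/\theta^2\ge0$. Completing the square in $\lambda_1$ gives
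\begin{equation}\label{eq:square}
s(\lambda_1+\Lambda)^2+w\lambda_1^2-2\lambda_1\theta-2\Lambda(\theta-g)=-1-2\Lambda d+\kappa^2w\Lambda^2 .
\end{equation}

Fix $\bar\alpha\in(0,\alpha^*)$. Call a history \emph{calm through $t$} if, for all $2\le t'\le t$, the set $A_{t'}\setminus F_{t'}$ has at most $\bar\alpha m$ members, and consists of some $\Gamma_i\subseteq K_{t'}$ and at most $4\xi m$ other neurons.

\begin{lemma}\label{lem:third}
Let $T=n^{D^2/(1-\bar\alpha)}$, and let $\xi$ be small enough in terms of $\bar\alpha$. W.h.p., only $o(m)$ outsiders in total fire for the third time at steps $t\le T$ such that the history is calm through $t-1$.
\end{lemma}

\begin{proof}
Evaluate $s,w,g,\kappa,d$ at $\bar\alpha$. Suppose that such an outsider $v$ fires at steps $t_1<t_2<t$, and write $Y_j=X_v(S\cup A_{t_j-1})$. Different caps share at most $\bar\alpha m$ neurons, so each firing contributes at most $g$ in~\eqref{eq:pot}. By Lemmas~\ref{lem:basic}(3) and~\ref{lem:small}, for some $i$,
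\begin{equation}\label{eq:three}
Y_1\ge\theta-o(1),\qquad Y_2\ge\theta-g-o(1),\qquad X_v(S\cup\Gamma_i)+X_v(F_{t-1})\ge\theta-2g-O(\sqrt\xi).
\end{equation}

Fix $t_1,t_2,i$, and force $v$ to fire only at $t_1$ and $t_2$. Let $M$ be the maximum of $X_v(F_{t'})$ over those $t'\in[t_2,T]$ for which the forced history is calm through $t'$ and $\Gamma_i\subseteq A_{t'}\setminus F_{t'}$. We may assume that there is such a step, and replace $X_v(F_{t-1})$ by $M$ in~\eqref{eq:three}. Write $|\Gamma_i|=(\bar\alpha-u)m$, where $u\ge0$. The sets $F_{t'}$ have size at most $(w+u)m$ and are disjoint from $A_1$, $A_{t_1-1}$ and $A_{t_2-1}$. So, given the forced history, $M$ is independent of the other variables in~\eqref{eq:three}.

Let $y$ attain the maximum in $\Phi(\bar\alpha,D)$, and put $z=\kappa\sqrt{2D^2-y^2}$. By Lemma~\ref{lem:const}(1), $y+z<d<w/\theta$. Define
\[
\Lambda=\frac{z}{\kappa^2w},\qquad\lambda_2=\frac yw,\qquad\mu=\Lambda-\lambda_2 .
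\]
Then $0<\Lambda\le\theta/s$, and we take $\lambda_1$ as in~\eqref{eq:square}. The formula for the maximizer shows that $\mu\ge0$, and that $\mu=0$ unless $y=D+g$. Since $y\ge D$ and $\kappa\ge1/\sqrt2$, we also have $\mu\le D/w\le\lambda_2$.

By Jensen's inequality and~\eqref{eq:mgf},
\[
\mathbb E\,n^{2\mu M}\le\Big(\sum_{t'}\mathbb E\,n^{2(D/w)X_v(F_{t'})}\Big)^{\mu w/D}\le n^{2\mu D+\mu Du/w+o(1)} .
\]
Again by~\eqref{eq:mgf},
\[
\mathbb E\,n^{2(\lambda_1Y_1+\lambda_2Y_2+\mu X_v(S\cup\Gamma_i))}\le n^{s(\lambda_1+\Lambda)^2+w(\lambda_1^2+\lambda_2^2)-2\mu\lambda_2u+o(1)} .
\]
The two terms containing $u$ have a nonpositive sum. By Markov's inequality and~\eqref{eq:square}, the probability of~\eqref{eq:three}, with $M$ substituted, is at most $n^{\mathcal E+O(\sqrt\xi)}$, where
\[
\mathcal E=-1-2\Lambda d+\kappa^2w\Lambda^2+w\lambda_2^2+2\mu(D+g)=-1-\frac{2D^2}{w}-2\Lambda(d-y-z).
\]
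The last equality uses $\mu(D+g)=\mu y$ and $\Lambda z+\lambda_2y=2D^2/w$.

We sum over $nm$ neurons, at most $T^2=n^{2D^2/w}$ pairs $(t_1,t_2)$, and a bounded number of indices $i$. The expected count is at most $mn^{-2\Lambda(d-y-z)+O(\sqrt\xi)}=o(m)$.
\end{proof}

\subsection{Outsiders near the critical time}

Near the critical time many outsiders do mature. We show that they cannot arrive in a burst.

\begin{lemma}\label{lem:burst}
Let $\eps$ be small and let $T_0\ge2$ be a given step. W.h.p., for every $t\le n^{\tau^*+\eps}$ such that the history is regular through $t-1$:
\begin{enumerate}
\item Only $o(m)$ outsiders fire for the second time at step $t$.
\item If $|K_{T_0}|\ge(\alpha^*-\eps)m$, then only $o(m)$ outsiders in $A_t\setminus K_{t-1}$ have their third firing in $(2T_0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be such an outsider, with firings $t_1<\dots<t_j=t$, where $2\le j\le J$. Evaluate $s,w,g,\kappa,d$ at $\alpha^*+3\eps$. The first two inequalities of~\eqref{eq:three} hold. Apply~\eqref{eq:mgf} and~\eqref{eq:square} to $\lambda_1Y_1+\Lambda Y_2$, with $\Lambda=d/(w(1+\kappa^2))$. For a fixed regular history, these two inequalities have probability at most
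\begin{equation}\label{eq:two}
n^{-1-d^2/(w(1+\kappa^2))+o(1)}\le n^{-1-\tau^*-c_0}.
\end{equation}
Here $c_0>0$ can be chosen independently of small $\eps$, because $d\ge(1+\kappa)D$ at $\alpha^*$, by~\eqref{eq:Phibounds}. Summing over $t_1$ and applying Lemma~\ref{lem:count} gives Part~1.

For Part~2 and $2\le i<j$, let $I_i$ be the set of steps $t'$ with $\max(t_i,T_0)\le t'<t_{i+1}$. Since $t_{i+1}>2T_0$, we have $|I_i|\ge(t_{i+1}-t_i)/2$. For $t'\in I_i$, the set $A_{t'}\setminus F_{t'}$ consists of $K_{T_0}$ and at most $4\eps m$ other neurons. So by~\eqref{eq:pot}, the difference $P_v(t'+1)-X_v(F_{t'})$ varies by only $O(\sqrt\eps)$ over $I_i$. The neuron $v$ fires at $t_{i+1}$ and not at the open steps between $t_i$ and $t_{i+1}$. Parts~3 and~4 of Lemma~\ref{lem:basic} therefore give
\begin{equation}\label{eq:record}
X_v(F_{t_{i+1}-1})\ge\max_{t'\in I_i}X_v(F_{t'})-O(\sqrt\eps).
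\end{equation}

For a fixed history, the sets $F_{t'}$ are disjoint and have size $(w+O(\eps))m$. Write $|I_i|=n^\nu$. We claim that~\eqref{eq:record} has probability at most $n^{-\nu+O(\sqrt\eps)}$. This is trivial if $\nu<2\eps$. Otherwise, by~\eqref{eq:reverse}, the maximum is at least $\sqrt{w(\nu-\eps)}$ with probability $1-n^{-\omega(1)}$, and the claim follows from~\eqref{eq:upper}.

The events~\eqref{eq:record} for different $i$, and the event bounded in~\eqref{eq:two}, involve disjoint sets of edges. So in Lemma~\ref{lem:count} we may take
\[
q_\pi=n^{-1-\tau^*-c_0+O(\sqrt\eps)}\prod_{i=2}^{j-1}\frac1{t_{i+1}-t_i}.
\]
Summing over $t_1$ costs a factor $n^{\tau^*+\eps}$. Summing over $t_2,\dots,t_{j-1}$ costs a power of $\ln n$. Hence $\sum_\pi q_\pi\le n^{-1-c_0/2}$ for small $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

Choose $\tau_0\in(D^2,\tau^*)$, at least as large as the $\tau$ in Part~2, with $\alpha(\tau_0)>\alpha^*-\eps$. Let $T_0=\lfloor n^{\tau_0}\rfloor$. Choose $\alpha(\tau_0)<\alpha'<\bar\alpha<\alpha^*$, and then $\xi$ small in terms of these. We may decrease $\xi$ freely, since that only strengthens regularity.

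\emph{Steps $t\le2T_0$.} We prove by induction that the history is regular through $t$, with $|K_t\setminus A_1|\le\xi m$ and $|K_t|\le(\bar\alpha-\xi)m$. This is trivial for $t=1$. If it holds for $t-1$, then the history is also calm through $t-1$, and $t\le\tend$.

A member of $A_t\setminus(F_t\cup K_{t-1})$ is in $G_t\setminus K_{t-1}$, or is an outsider firing for the second time, or is an outsider with at least three firings. By Lemmas~\ref{lem:stay}, \ref{lem:burst}(1) and~\ref{lem:third}, there are $o(m)$ of each kind. Lemma~\ref{lem:third} also gives $|K_t\setminus A_1|=o(m)$.

Next we show that $|G_t|\le(\alpha'+o(1))m$. Let $t'\le t$ be the last step with $|K_{t'-1}|<\alpha'm$. Lemma~\ref{lem:stay} gives $|G_{t'}|\le(\alpha'+o(1))m$. Since $(1-\alpha')\tau_0<D^2$, Lemma~\ref{lem:return}(1) allows only $o(m)$ returns in $(t',t]$. Finally $|K_t|\le|G_t|+o(m)$, which completes the induction.

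\emph{Part 2.} Let $t=\lfloor n^\tau\rfloor$. The bound on $G_t$ just proved works with any $\alpha'>\alpha(\tau)$. The sizes of $K_t$, $K_t\cap A_1$ and $G_t$ differ by $o(m)$. So it remains to exclude $|K_t|\le\alpha''m$ for a fixed $0\le\alpha''<\alpha(\tau)$.

In that case every step up to $t$ has at least $(1-\alpha''-\xi)m$ newcomers, and~\eqref{eq:steady} holds with $u=4\xi$. So a steady neuron fires after any step $2\le t'<t$ with $X_v(F_{t'})\ge D+C\sqrt\xi$. We have $(1-\alpha'')\tau>D^2$. Hence for small $\xi$, Lemma~\ref{lem:promote}, with singletons, $\gamma=0$ and $\nu$ slightly below $\tau$, shows that every steady neuron returns by step $t$. This contradicts the upper bound on $|G_t|$.

\emph{Steps $2T_0<t\le t^\circ$.} By Part~2, $|K_{T_0}\cap A_1|\ge(\alpha^*-\eps)m$. Suppose the history is regular through $t-1$. Only $o(m)$ outsiders had three firings by step $2T_0$. Together with Lemmas~\ref{lem:stay} and~\ref{lem:burst}, this gives $|A_t\setminus(F_t\cup K_{t-1})|=o(m)$. Therefore $|K_t|\le|K_{t-1}|+o(m)\le(\alpha^*+2\eps)m$, and so $|K_t\setminus A_1|\le3\eps m$. Thus the history is regular through $t$. \qed

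\section{Recruitment of Class 2}
\label{sec:fast}

After step $t^\circ$ we no longer know that the history is regular. The argument in this section does not need it.

\begin{theorem}\label{thm:fast}
W.h.p., $\tend\le n^{\tau^*+o(1)}$.
\end{theorem}

We first show that it is enough for most of the cap to mature.

\begin{lemma}\label{lem:finish}
There is a constant $\eps_0>0$ such that w.h.p., if $|K_t|\ge(1-\eps_0)m$, then $\tend\le t+O(1)$.
\end{lemma}

\begin{proof}
Let $\theta_{t'}=\min_{v\in A_{t'}}P_v(t')$, and let $t<t'<\tend$. Both $A_{t'-1}$ and $A_{t'}$ contain $K_t$. So by~\eqref{eq:pot} and Lemma~\ref{lem:small}, each $v\in A_{t'}\setminus K_{t'}$ has $P_v(t'+1)\ge P_v(t')+bk-O(\sqrt{\eps_0})$. Each $v\in K_{t'}$ has $P_v(t'+1)>B(J_0)+bk\ge\theta_{t'}+bk$. For small $\eps_0$ it follows that $\theta_{t'+1}\ge\theta_{t'}+bk/2$. But $0\le\theta_{t'}\le B(J_0)$ through step $\tend$.
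\end{proof}

The next inequality says that, in $n^\tau$ steps, far more than $m$ neurons can be expected to fire $J$ times.

\begin{lemma}\label{lem:plan}
If $\tau>0$ and $d(\alpha)<\Phi(\alpha,\sqrt{w\tau})$, then there is $x>0$ with
\[
1-\frac{x^2}{s}-\sum_{j=0}^{J-1}\Big(\frac{(\theta-x-jg)_+^2}{w}-\tau\Big)_+>0 .
\]
\end{lemma}

\begin{proof}
Let $\rho=\sqrt{w\tau}$. If $d<\rho$, take $x=s/\theta$. Then $\theta-x-g=d$, so the terms with $j\ge1$ vanish. The left side equals $\min(w/\theta^2,\tau)>0$.

Otherwise, let $y$ be the smaller of $d$ and the maximizer in~\eqref{eq:Phi}. Then $\rho\le y\le\rho+g$ and $0\le d-y<\kappa\sqrt{2\rho^2-y^2}$. Take $x=\theta-g-y=s/\theta+d-y$. The terms with $j\ge2$ vanish. Using $x^2/s+(\theta-x)^2/w=1+(x-s/\theta)^2/(\kappa^2w)$, the left side equals $\big(2\rho^2-y^2-(d-y)^2/\kappa^2\big)/w>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
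Fix $\tau^*<\tau<\tau+\delta<1$, and take $\alpha_0$ from Lemma~\ref{lem:const}(3). By Lemma~\ref{lem:plan}, continuity and compactness, there are $\eta>0$ and finitely many tuples $(s,w,g,x)$ of positive numbers with the following property. Every $\alpha\in[\alpha_0,1-\eps_0]$ has a tuple with $s\le k+\alpha$, $w\le1-\alpha-\eta$, $g\le b(k+\alpha)$, and
\[
1-\frac{x^2}{s}>\eta+\sum_{j<J}\gamma_j,\qquad\text{where}\quad y_j=(\theta-x-jg)_++\eta,\quad\gamma_j=\Big(\frac{y_j^2}{w}-\tau\Big)_++\eta .
\]
Let $\xi$ be small in terms of $\eta$. Let $I=J\lceil1/\xi\rceil$ and $t_i=\lfloor n^{\tau+i\delta/I}\rfloor$ for $0\le i\le I$. We call $(t_i,t_{i+1}]$ a \emph{window}. By Theorem~\ref{thm:slow}(2), $|K_{t_0}|\ge\alpha_0m$. By Lemma~\ref{lem:finish}, it suffices to rule out that both $t_I<\tend$ and $|K_{t_I}|<(1-\eps_0)m$. So assume both.

There is a block of $J$ consecutive windows during which at most $\xi m$ neurons mature. Let $K$ be the mature set at its start, and take the tuple for $\alpha=|K|/m$. The number of blocks and tuples is bounded, so we may treat them as fixed in advance.

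\emph{The initial pool.} For a fixed set $K$ of this size, the number of $v$ with $X_v(S\cup K)\ge x$ is binomial with mean at least $mn^{1-x^2/s-o(1)}$. As in Lemma~\ref{lem:basic}(3), w.h.p.\ it is at least half its mean for all such $K$ at once. Let $Q_0$ consist of the first $\lceil mn^{\eta/2+\sum_j\gamma_j}\rceil$ of these neurons. Number the windows of the block $0,\dots,J-1$, and let $Q_{j+1}$ be the set of members of $Q_j$ that fire in window $j$. We will show that
\begin{equation}\label{eq:pool}
|Q_{j+1}|\ge|Q_j|\,n^{-\gamma_j}/2 .
\end{equation}
Then $Q_J$ consists of more than $m$ mature neurons, which is a contradiction.

\emph{Open steps.} Let window $j$ be $(t_i,t_{i+1}]$. Each of its caps has at least $\eps_0m$ members outside $K_{t_{i+1}}$. Each such neuron fires fewer than $J$ times by step $t_{i+1}$, and at most $mt_i=o(mt_{i+1})$ neurons fired before the window. So the window has at least $(\eps_0/J-o(1))mt_{i+1}$ newcomers. Hence a constant fraction of its steps are open, with $|F_t|\ge\eps_0m/(2J)$.

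\emph{Disjoint sets.} We choose $\lceil n^\tau\rceil$ of these open steps greedily. At each stage, let $W$ be the union of $A_1,\dots,A_{t_i}$ and of the caps $A_{t-1}$ for the steps $t$ already chosen. Then $|W|=o(mt_{i+1})$. So only $o(t_{i+1})$ steps $t$ of the window have more than $\xi m$ neurons in $(A_{t-1}\cap W)\setminus K_{t_{i+1}}$. Choose the first open step $t$ that is not among these, and put $U=A_{t-1}\setminus W$. Then $A_{t-1}$ consists of $K$, $U$, and at most $2\xi m$ other neurons. The resulting sets $U$ are disjoint, have size at least $wm$, and contain no neuron that fired by step $t_i$.

\emph{Firing.} Suppose $v\in Q_j$ has $X_v(U)\ge y_j$ for the set $U$ of a chosen step $t$. If $v\in K_{t-1}$, it fires at step $t$. Otherwise, note that $v$ has fired in each of the $j$ earlier windows, each time after a cap containing $K$. So by~\eqref{eq:pot} and Lemma~\ref{lem:small},
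\[
P_v(t)\ge x+jg+y_j-O(\sqrt\xi)\ge\theta+\eta/2 .
\]
Since step $t$ is open, $v$ fires in this case too. Lemma~\ref{lem:promote}, with $\nu=\tau$, now gives~\eqref{eq:pool}.
\end{proof}

\section{Proofs of the Main Theorems}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} There are no newcomers after $\tend$, so Theorem~\ref{thm:fast} gives both upper bounds. For each $\tau<\tau^*$, Theorem~\ref{thm:slow} shows that every step up to $n^\tau$ has more than $m/2$ newcomers. This gives both lower bounds.

\emph{Part 2.} This follows from Theorem~\ref{thm:slow}, since $K_t\cap A_1\subseteq A_t\cap A_1\subseteq G_t$.

\emph{Part 3.} For $0<\tau<\tau^*$, Lemma~\ref{lem:mature}(3) shows that the $(\alpha(\tau)+o(1))m$ members of $K_{\lfloor n^\tau\rfloor}\cap A_1$ fire forever. Also $\alpha(\tau)\to\alpha^*$ as $\tau\uparrow\tau^*$.

For the upper bound, $t^\circ<\tend\le n^{\tau^*+o(1)}$. So $t^\circ$ is the first step with $|K_t|\ge(\alpha^*+\eps)m$, and Theorem~\ref{thm:slow}(1) gives $|G_{t^\circ}|\le(\alpha^*+\eps+o(1))m$. Choose $\tau>\tau^*$ with $(1-\alpha^*-\eps)\tau<D^2$. By Lemma~\ref{lem:return}(1), only $o(m)$ neurons return in $(t^\circ,\tend]$. None returns later. Now let $\eps\to0$.

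\emph{Part 4.} The first claim is in Lemma~\ref{lem:basic}(2). By Lemma~\ref{lem:const}(2) we can choose $\tau\in(\tau^*,\Delta^2)$. An outsider that ever fires does so first at a step $t\le n^\tau$. By Lemma~\ref{lem:basic}, it then has $X_v(A_{t-1})\ge\Delta-o(1)$. Force $v$ never to fire. The expected number of such neurons with $X_v(S)\ge\sqrt k-c_1$ is at most
\[
m\,n^{1-(\sqrt k-c_1)^2/k+\tau-\Delta^2+o(1)} .
\]
For small $c_1$ this is at most $mn^{-2c_1}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Part 1.} Choose $0<\eta'<D/2$ with $\tau<(D-2\eta')^2$. A neuron that returns at a step $t\le n^\tau$ has either $X_v(S)\ge\sqrt k+\eta'$, or both $X_v(S)\ge\sqrt k-o(1)$ and $X_v(A_{t-1})\ge D-2\eta'$. Forcing as in Lemma~\ref{lem:return} shows that w.h.p.\ there are at most $mn^{-c}$ such neurons. Together with Theorem~\ref{thm:main}(4), this shows that at most $mn^{-c}$ neurons with $X_v(S)\ge\sqrt k-2k\eta$ fire in $[2,n^\tau]$.

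So in each of these caps, Class~1 has size at most $mn^{-c}$. Since $pmn^{-c}\to0$, Lemma~\ref{lem:small} shows that every neuron has $o(\sigma)$ edges from Class~1. On the other hand, some member of the cap has $X_v(S_i)<1/\sqrt k-2\eta$ for some $i$. To place it in Class~2 we would need $a_2m\ge(a-a_1)m>\eta\sigma$. So the Class Assumption fails.

\emph{Part 2.} We may assume $D^2<\tau<\tau^*$, so that $\alpha(\tau)>0$. Let $U$ be the set of typical members of $K_{\lfloor n^\tau\rfloor}$. It has size $(\alpha(\tau)+o(1))m$, and by Lemma~\ref{lem:mature}(3) it lies in Class~1 of every later cap. By Lemma~\ref{lem:small}, every neuron has at least $a_2m$ edges from $U$, where $a_2=\alpha(\tau)p/2$. By Lemma~\ref{lem:basic}(1), every neuron has at least $a_1m$ edges from each $S_i$, where $a_1=p-C\sigma/m$. Finally, $(a-a_1)k=O(\sigma/m)=o(p)$, which is less than $a_2$.

\emph{Part 3.} Typical members of a cap are in Class~1. Members of Class~1 have $X_v(S)\ge\sqrt k-k\eta$. Now apply Lemma~\ref{lem:basic}(2) and Parts~3 and~4 of Theorem~\ref{thm:main}.
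\end{proof}

\section{Conclusions}
\label{sec:concl}

\paragraph{Summary:}
For every normalized plasticity below the threshold, we have found the exponents of the convergence time and total support of the assembly calculus learning algorithm. We have also shown that it produces the two Classes proposed in~\cite{L}, found their sizes, and found when the Class Assumption begins to hold. The results apply to all concepts of a hierarchy of fixed size simultaneously, if each concept is given its own pool of $nm$ available neurons.

\paragraph{Discussion:}
Convergence here has its usual meaning, that no new neuron fires. We have proved in addition that almost all of Class~1 fires forever. We have not proved that the cap becomes constant: the Class~2 places might rotate among neurons that have already fired. Theorem~\ref{thm:class} holds for every late stopping time regardless.

Our answer to Lynch's conjecture is for the standard multiplicative rule, followed by rounding of the weights, in the parameter range of Section~\ref{sec:model}. The results are asymptotic and the exponents are small, since $\tau^*<3-2\sqrt2\approx.172$. They are therefore consistent with fast convergence in networks of moderate size.

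\paragraph{Future work:}
It would be good to decide whether the cap eventually becomes constant, and to find the distribution of connectivity within Class~2. The critical case $b=b_c$, the sparser case $pm=\Theta(\ln n)$, and renormalization at every step remain open. So does the learning of many concepts in one shared pool, where each stage leaves strengthened edges on $mn^{\tau^*+o(1)}$ neurons.

\appendix

\section{Tail bounds}
\label{app}

The sets below are fixed and have size at most $(k+1)m$. For a bounded number of sets $U_i$ and bounded reals $\lambda_i$,
\begin{equation}\label{eq:mgf}
\mathbb E\,n^{2\sum_i\lambda_iX_v(U_i)}=n^{\sum_{i,j}\lambda_i\lambda_j|U_i\cap U_j|/m+o(1)} .
\end{equation}
Indeed, a centered edge indicator has log moment generating function $p(1-p)x^2(1+O(x))/2$ at small $x$, and here $x=O(\ln n/\sigma)=o(1)$.

Fix $u>0$. By~\eqref{eq:mgf} and Markov's inequality, uniformly for bounded $y\ge0$,
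\begin{equation}\label{eq:upper}
\Pr[\pm X_v(U)\ge y]\le n^{-y^2/u+o(1)}\qquad\text{if }|U|\le um .
\end{equation}
For a binomial variable $Z$ with mean $\mu$, the Chernoff bound is $\Pr[Z\le(1-\zeta)\mu]\le\exp(-\mu\zeta^2/2)$. It gives, for all $y\ge0$,
\begin{equation}\label{eq:lower}
\Pr[X_v(U)\le-y]\le n^{-(1-p)y^2/u}\qquad\text{if }|U|\le um .
\end{equation}
Finally, uniformly for bounded $y\ge0$,
\begin{equation}\label{eq:reverse}
\Pr[X_v(U)\ge y]\ge n^{-y^2/u-o(1)}\qquad\text{if }|U|\ge um .
\end{equation}
To see this, let $\varsigma^2=p(1-p)|U|$, so that $\varsigma^2/\ln n\to\infty$. By Stirling's formula, an integer value $p|U|+j$ with $j=O(\varsigma\sqrt{\ln n})$ has probability $\varsigma^{-1}\exp(-j^2/(2\varsigma^2)+o(\ln n))$. Sum this over the first $\lceil\varsigma\rceil$ values with $j\ge y\sigma$.

\end{document}
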